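# Approximating the Backbone of the Travelling Salesperson in Minor-Free Networks and Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The backbone of a travelling salesperson problem is the set of edges shared by all optimal tours. We show that it can be approximated, with a worst case guarantee, when distances are shortest paths in a weighted graph excluding a fixed minor, or are Euclidean in a fixed dimension. For n cities and 1 ≤ k ≤ n, we list in polynomial time O(kn) edges which include all but O(n/k) backbone edges. Unless NP = RP, this trade-off is optimal up to constant factors, both in planar graphs and in the Euclidean plane. The same list covers every strict 2-opt local optimum equally well, so any t such tours use only O(n√t) different edges. By contrast, the k nearest neighbour lists of a plane instance can contain as few as O(k) of its n backbone edges.

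## 1 Introduction

Practical solvers for the travelling salesperson problem (TSP) rely on guessing which edges are optimal. They restrict search to a short list of candidate edges, and they favour edges which recur in locally optimal tours. Kilby, Slaney and Walsh [2005] asked whether such guesses can carry any guarantee. For arbitrary distances they proved that, unless P = NP, no polynomial procedure finds a fixed fraction of the backbone while being right about most of the edges it returns. Yet on Euclidean instances their heuristics found much of the backbone.

We determine how many edges must be returned when the distances come from a map. In fixed dimension, and in networks excluding a fixed minor, O(n/ε) edges suffice to capture all but εn backbone edges. No assumption is made about where the cities lie or how large the surrounding network is. More generally, m ≥ n edges suffice to miss only O(n²/m). We prove a matching bound in the plane, for n ≤ m ≤ cn² with c a small constant, assuming NP ≠ RP. There is no conflict with the earlier result, as most edges in our lists are not in the backbone.

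## 2 Backbones

An instance has n ≥ 4 cities and a distance d. An *edge* is a pair of cities. In a *network instance*, the cities are some of the vertices of a given connected graph G with positive rational lengths, and d is the shortest path distance. We call the edges of G *links*. In a *Euclidean instance*, the cities are distinct rational points.

A set of directed edges is *rigid* if no two share a city, and any two members (a,b), (a′,b′) satisfy

d(a,b) + d(a′,b′) < d(a,a′) + d(b,b′).  (1)

Given two disjoint edges (a,b), (a′,b′) of an oriented tour, the 2-opt move replaces them by aa′ and bb′. A tour is *strictly 2-optimal* if every such move lengthens it.

**Lemma 1** *The backbone can be oriented and split into three rigid sets. So can any strictly 2-optimal tour.*

**Proof:** Orient an optimal tour and split its backbone edges into three matchings. A 2-opt move on two of these edges gives a tour which lacks a backbone edge, and so is strictly longer. This is (1). The second claim follows in the same way. ∎

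## 3 Approximating the Backbone

### 3.1 Networks

**Theorem 1** *Fix h. Given a network instance with no K_h minor, and 1 ≤ k ≤ n, we can compute in polynomial time a set of O(kn) edges which omits only O(n/k) edges of any rigid set. In particular, it omits only O(n/k) backbone edges. The constants depend only on h.*

We use a theorem of Mader [1967]: for any fixed graph F, a simple graph with v vertices and no subdivision of F has O(v) edges. Hence there is a constant ρ ≥ 1 such that each simple minor of G with v vertices has at most ρv edges.

We will give each city a a radius π_a. Its *ball* is the set of vertices z with d(a,z) < π_a. Two cities *overlap* if d(a,b) < π_a + π_b, and we return the overlapping pairs. The radii must be small enough that few balls contain any one vertex. They must also be large enough that a few vertices are within reach of most cities.

**Lemma 2** *Given q cities and an integer 1 ≤ s ≤ q, we can compute in polynomial time radii π_a ≥ 0, and vertex sets X_1, …, X_R of size at most s, such that:*

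1. *every vertex lies in at most 9q/s balls;*
2. *each city a has d(a,X_i) ≤ π_a for at least 2R/3 indices i.*

**Proof:** Let ℓ_X(z) count the cities a with d(a,z) < d(a,X). Suppose z and the s members of X are drawn independently from one distribution ν. By symmetry, d(a,z) < d(a,X) has probability at most 1/(s+1). So for some X the ν-average of ℓ_X is at most q/s. The method of conditional expectations finds such an X in polynomial time.

Give each of the N vertices of G weight 1. In round i, choose X_i in this way with ν proportional to the weights. Then multiply the weight of each z by 1 + ℓ_{X_i}(z)/q. The total weight grows by a factor of at most 1 + 1/s. Stop after R = s⌈log₂N⌉ rounds. Since 1 + t ≥ 2^t on [0,1], every z satisfies

Σ_i ℓ_{X_i}(z)/q ≤ log₂N + R log₂(1 + 1/s) ≤ 3R/s.

Let π_a be the least value satisfying property 2. Then d(a,X_i) ≥ π_a for more than R/3 indices. Each ball containing z therefore contributes more than R/3 to Σ_i ℓ_{X_i}(z). This gives property 1. ∎

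**Lemma 3** *If every vertex lies in at most κ balls, where κ ≥ 1, then any q cities include at most 9ρκq overlapping pairs. Hence the cities can be coloured with O(κ) colours so that overlapping cities differ in colour.*

**Proof:** In at most κq pairs, one city lies in the ball of the other. Consider any other overlapping pair a, b. Put f_a(z) = d(a,z) − π_a. Let each vertex z prefer cities with smaller f_a(z), breaking ties by a fixed order.

Along a shortest path from a to b we have f_a + f_b < 0. As f_b(a) ≥ 0 and f_a(b) ≥ 0, each end prefers itself to the other. So the path has a link uv where u prefers a to b, and v prefers b to a. It follows that f_a(u) < 0 and f_b(v) < 0.

Sample each of the q cities with probability p = 1/(4κ), and assign each vertex to its favourite sampled city. If z is assigned to a, so is a shortest path from z to a. The classes are thus connected, and contracting them gives a minor with at most ρpq edges on average.

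The classes of a and b are adjacent if both cities are sampled and no other sampled ball contains u or v. This has probability at least p²(1 − 2κp) = p²/2. There are therefore at most 2ρq/p = 8ρκq such pairs. The bound holds for every subset of the cities, so greedy colouring gives the last claim. ∎

The main step bounds the number of rigid edges which are longer than the distances from their ends to a small set of vertices.

**Lemma 4** *Let S be rigid and let X be a non-empty vertex set. If d(a,X) + d(b,X) ≤ d(a,b) for every (a,b) in S, then |S| = O(|X|).*

**Proof:** Fix a shortest path for each edge of S. Suppose u, v lie in that order on one path, and u′, v′ in that order on another. The triangle inequality and (1) give

d(u,v) + d(u′,v′) < d(u,u′) + d(v,v′).  (2)

Taking all four vertices equal shows that the paths are vertex disjoint.

Write σ = |S|, s = |X| and λ = σ/s. We may assume λ ≥ 24. We build a graph with density of order λ, and route it through G with few crossings.

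*Choosing roots.* Apply Lemma 2 to the 2σ ends of S, with parameter s. By averaging, some X_i is within the radius of both ends of at least σ/3 edges. Keep only these edges. Put Y = X ∪ X_i and δ(v) = d(v,Y), and shrink the radius of each remaining end a to δ(a). Then |Y| ≤ 2s, and each vertex lies in at most 18λ of the remaining balls.

Take a shortest path forest rooted at Y, and let y(v) be the root of v. Call (u,v) *long* if d(u,v) ≥ δ(u) + δ(v). Every edge of S is long. If y(u) = y(u′) then d(u,u′) ≤ δ(u) + δ(u′), so (2) implies:

(∗) Two different paths cannot contain long pairs (u,v) and (u′,v′), in path order, with y(u) = y(u′) and y(v) = y(v′).

Discard the edges whose paths meet Y, and the edges (a,b) with y(a) = y(b). By disjointness and (∗), there are at most 2s of each kind. By (∗) again, at most two edges give any unordered pair {y(a), y(b)}. Keep one for each pair. We obtain a simple graph H on Y with at least (σ/3 − 4s)/2 ≥ σ/12 edges.

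The *leg* of an end a is the forest path from a to y(a), excluding y(a). The *route* of an edge of H consists of its path, its two legs and its two roots.

*There are few crossings.* Colour the ends with O(λ) colours by Lemma 3. Let u and v lie on the legs of different ends a and a′ of one colour. Then

d(u,v) ≥ d(a,a′) − d(a,u) − d(a′,v) ≥ δ(u) + δ(v) > 0.

So these legs are disjoint, and (u,v) is long.

Fix a colour with q legs. If a path meets j of them, take the segment which ends at its first visit to each leg after the first, starting from its preceding visit to a leg of this colour. This gives j − 1 segments. Over all paths, the segments have disjoint interiors which avoid the q legs. By (∗), they join distinct ordered pairs of legs. Contracting the legs gives a minor, so there are at most 2ρq segments in total.

Thus at most σ + 2ρq pairs consist of a path and a leg of this colour which it meets. Summing over the colours gives O(λσ) such pairs.

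Say that two edges of H *cross* if they have four distinct ends and their routes meet. The path of one must then meet a leg of the other. So there are at most c₁λσ crossings, for a constant c₁.

*Subgraphs without crossings are sparse.* Suppose such a subgraph contained a subdivision of K_h in which every edge is subdivided at least twice. For each branch vertex i, let C_i be the union of the routes of its edges. For each pair i, j, let W_ij be the union of the routes of the inner edges of the path from i to j.

All these sets are connected. The C_i are pairwise disjoint, as are the W_ij. Moreover W_ij meets C_i and C_j but no other C_l. This gives a K_h minor of G, which is impossible. By Mader's theorem, a subgraph with v vertices and no crossings therefore has at most c₂v edges.

*Sampling.* Suppose λ ≥ 24c₂. Keep each root with probability p = 24c₂/λ, and delete one edge from each surviving crossing. Taking expectations,

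p²σ/12 − p⁴c₁λσ ≤ 2c₂ps.

Enlarging c₂ by a factor of two before choosing p, we may replace the right side by c₂ps = p²σ/24. Hence 1/24 ≤ c₁λp² = 576c₁c₂²/λ, and λ = O(1). ∎

**Proof of Theorem 1:** Apply Lemma 2 to all the cities with s = ⌈n/k⌉, and return the overlapping pairs. By Lemma 3 there are O(kn) of them.

Let S be a rigid set of edges which are not returned. Some X_i is within the radius of both ends of at least |S|/3 of them. These satisfy

d(a,X_i) + d(b,X_i) ≤ π_a + π_b ≤ d(a,b).

Lemma 4 gives |S| = O(n/k). Lemma 1 gives the claim about the backbone. ∎

### 3.2 Euclidean instances

Here a simpler list works.

**Theorem 2** *The conclusions of Theorem 1 hold for Euclidean instances of any fixed dimension D, with constants depending only on D.*

**Proof:** First, for any cube of side ℓ, a rigid set has O(1) edges of length at least ℓ/3 with an end in the cube. By symmetry it is enough to count tails. Cut the cube into O(1) parts of diameter at most ℓ/6, and the directions into O(1) classes of angular diameter at most 60°. Two edges with the same part and class, and lengths L ≥ L′ ≥ ℓ/3, would have

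d(a,a′) + d(b,b′) ≤ 2d(a,a′) + L ≤ L′ + L,

contrary to (1).

Scale and translate the cities to lie within distance 1/12 of (½, …, ½). Consider the 2^D dyadic grids shifted by vectors in {0, ⅓}^D. At side ℓ ≤ 1, the two shifts in a coordinate have grid lines at least ℓ/3 apart. So two cities at distance L share a cell of side at most 6L in some grid.

In each grid, work upwards from cells holding one city. Mark a cell when it holds at least k ungrouped cities, and make those cities a group. Cities left at the top form a last group. There are at most n/k marked cells, and each group has at most 2^D·k cities. Return the O(kn) pairs which share a group in some grid.

Take an edge of length L which is not returned, and a grid in which its ends share a cell of side at most 6L. The ends are in different groups, so some marked cell contains exactly one of them. That cell has side at most 3L. Each marked cell accounts in this way for O(1) edges of a rigid set. ∎

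## 4 Locally Optimal Tours

Frequency based heuristics presume that edges recur in local optima. In our settings they must.

**Corollary 3** *In the settings of Theorems 1 and 2, any t strictly 2-optimal tours use O(n√t) different edges. Two such tours drawn independently from any one distribution share Ω(n) edges on average.*

**Proof:** The union has O(kn + tn/k) edges. Take k = ⌈√t⌉, the claim being trivial if this exceeds n. Next, some list M of O(n) edges contains at least half of every such tour. If edge e occurs with probability p_e, then Σp_e² ≥ (n/2)²/|M| by the Cauchy–Schwarz inequality. ∎

## 5 Limits to Approximation

We now show that Theorems 1 and 2 cannot be improved, even by a procedure which looks beyond 2-opt moves.

### 5.1 Gadgets

We need three tools. The first turns circuits into planar graphs. A *block* is a plane graph with two terminals on its outer face. Some edges on one side of that face are *exposed*. A *traversal* is a Hamiltonian path between the terminals.

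**Lemma 5** *Take a planar Boolean circuit with an accepting output, whose other outputs are wired without crossings to the exposed edges of some blocks. We can build in polynomial time a planar graph Γ of linear size with the following property. Each Hamiltonian cycle of Γ yields an accepted input, together with traversals which omit exactly those exposed edges whose outputs are true. Every such combination arises. The other edges of the blocks remain in Γ, and are used as in the traversals.*

**Proof:** Express the circuit with NAND gates and write each gate as three clauses. Let E(…) say that exactly one argument is true. Replace each clause x∨y∨z by E(¬x,a,b), E(b,y,c), E(c,d,¬z), and each x∨y by E(¬x,¬y,a), using new variables. Negation and acceptance are E constraints with two arguments and one argument. These replacements preserve planarity.

A *fan* is a path together with a vertex adjacent to all of it. The ends of the path are the terminals. A traversal omits exactly one path edge, and can omit any one. Represent a constraint by a fan with one exposed path edge per argument. Represent a variable by a fan with two path edges, the first being exposed and used when the variable is true.

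We may assume that the plane incidence graph of variables, constraints and blocks is connected. Follow the contour of a spanning tree, and string all the fans and blocks on this closed curve with their exposed edges facing inwards. Each incidence becomes an *exclusive-or line* between two exposed edges, which requires exactly one of them to be used. A line crosses the curve at most twice. At a crossing, put two parallel edges in the curve, split the line, and attach one half to each. This preserves its meaning.

To realise a line, subdivide its two edges four times each, and join corresponding new vertices by paths of length two. A Hamiltonian cycle uses all four paths. Along each subdivided edge it therefore uses either segments 1, 3, 5 or segments 2, 4. The same choice on both edges would close a short cycle. So the cycle sweeps the gadget in place of exactly one of the two edges. Further lines attach to an end segment. ∎

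The second tool puts Γ in the plane without adding cities. We call a positive quantity *noticeable* if it is at least 2^(−poly(n)).

**Lemma 6** *Given a Hamiltonian planar graph Γ, we can place its vertices in the plane in polynomial time so that the following holds. A closed sequence which visits all these points, with no immediate repeats, and is not a Hamiltonian cycle of Γ, is noticeably longer than every Hamiltonian cycle of Γ.*

**Proof:** Add vertices so that Γ is an induced subgraph of a triangulation and avoids its outer face. A triangulation is the tangency graph of discs with disjoint interiors [Koebe, 1936]. The radii r_v can be taken noticeable and at most 1, and the packing can be computed to polynomially many bits in polynomial time [Mohar, 1993; Dong et al., 2020]. Place the vertices of Γ at their centres. Adjacent vertices have d(u,v) = r_u + r_v.

Non-adjacent vertices exceed this noticeably. Indeed, the segment uv leaves the triangles around u through some side pq. By Stewart's theorem, the point t where discs p and q touch has

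d(u,t)² − r_u² = 4r_u r_p r_q/(r_p + r_q).

So t is at a noticeable distance γ from disc u. A point of pq at distance x from t lies at depth x in disc p or q. It is thus at least max(x, γ − x) ≥ γ/2 from disc u, and is not inside disc v.

Each Hamiltonian cycle of Γ has length 2Σr_v, summed over Γ. A repeated vertex or a non-edge adds a noticeable amount. Sufficiently fine rounding preserves this. ∎

The third tool is a polygon whose exit point records the direction from which the tour arrives. Put θ = 1/100.

**Lemma 7** *Let ω be a unit vector. Let u_1, …, u_q be unit vectors, noticeably far apart, each at an angle of at least θ from both ω and −ω. There is a convex polygon with unit sides and O(q+1) vertices with the following property. For each i, among paths through all its vertices, from any start s to any finish e, the cost*

length − ⟨s,u_i⟩ − ⟨e,ω⟩

*has a unique minimum, by a noticeable margin. The minimising path is the boundary less the side with outer normal u_i + ω. These sides are distinct for distinct i.*

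**Proof:** Fix a large constant integer Λ, and then a much smaller constant τ > 0. Take the directions ±(u_i + ω), and add opposite pairs until consecutive directions differ by at most τ. Keep them noticeably far apart. Unit sides with these normals form a convex polygon, with P vertices say.

Between two vertices, one boundary arc turns through at most π. Suppose it has j sides. Projecting onto its middle direction shows that the vertices are at distance L ≥ min(j,2Λ)cos(2Λτ). Thus, for small τ, the condition L < Λ implies

j − 1 ≤ (1 + 1/Λ)(L − 1).

Consider a path of length P − 1 + E. Then E = 0 if it uses only sides, and E ≥ ½ otherwise. Replace each step shorter than Λ by its arc. The resulting walk has length P − 1 + E′, where E′ ≤ (1 + 1/Λ)E. Let it have r remaining long steps, of total length T, so that r ≤ E/(Λ − 1). Let z sides be unused, and w sides be used a positive even number of times.

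Connectivity gives z ≤ r + 1, and hence E′ ≥ w + T − r. Adding the boundary to the walk modulo 2 leaves a graph whose odd vertices are s and e. So

|s − e| ≤ z + w + T ≤ 1 + E′ + 2r ≤ 1 + (1 + 4/Λ)E.

Write u = u_i and β = |u − ω|/2 ≤ cos(θ/2). Let μ be the maximum of ⟨·, u + ω⟩ on the polygon. Then

⟨s,u⟩ + ⟨e,ω⟩ = ½⟨s+e, u+ω⟩ + ½⟨s−e, u−ω⟩ ≤ μ + β|s − e|.

The cost is therefore at least P − 1 − μ − β + (1 − β(1 + 4/Λ))E. For large Λ the coefficient of E is bounded below by a positive constant.

The value P − 1 − μ − β requires E = 0, both ends on the supporting side, and s − e pointing along u − ω. It is attained, since u − ω is perpendicular to u + ω. Omitting another side, or reversing the path, loses a noticeable amount. ∎

### 5.2 Unsound approximation

**Theorem 4** *There is a constant c > 0 with the following property. Let m = m(n) be computable in polynomial time, with n ≤ m ≤ cn² for large n. Suppose a randomised polynomial time procedure, on every large enough instance in the Euclidean plane, returns at most m edges and with probability at least 2/3 misses fewer than cn²/m backbone edges. Then NP = RP. The same holds for planar network instances.*

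**Proof:** By [Valiant and Vazirani, 1986], it suffices to find, in randomised polynomial time, the solution x of a uniquely satisfiable formula φ. Let k be a power of two. Let A be a random binary matrix with 2log₂k rows, and read Ax (mod 2) as a *value* (i,j) with 0 ≤ i,j < k. We build g *units* of O(k) cities, each with a backbone edge which nearly determines this value.

*The logic.* A Hamiltonian path from a corner of a ladder zigzags through some initial columns, runs to the far end, and returns along the other rail. Take 2k − 1 columns and start at the bottom of column 1. Exactly k of the paths end on the top rail. Path i, for 0 ≤ i < k, ends in column 2i + 1. It omits the bottom edge between columns 2t − 1 and 2t exactly when i ≥ t. Expose these k − 1 edges.

The block of a unit has two such ladders, whose starting corners are its terminals. It also has a *hub* adjacent to all 2k possible ends. A traversal joins the hub to one end in each ladder.

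The tests i ≥ t can be computed from the bits of i with O(k) gates and crossings. Let T(l,t) say that the first l bits form a number at least t, and let b be the next bit. Then

T(l+1,2t) = T(l,t),  T(l+1,2t+1) = T(l,t+1) ∨ (T(l,t) ∧ b).

Level l takes O(2^l) gates and crossings.

One circuit checks φ and computes Ax. Its 2log₂k output wires run past all the units, costing O(log²k) crossings at each. Every crossing can be replaced by a constant size planar circuit [McColl, 1981]. Lemma 5 gives a Hamiltonian graph Γ with poly(|φ|, log k) + O(gk) vertices. In each of its Hamiltonian cycles, every hub lies between end i of one ladder and end j of the other. Place Γ in the plane by Lemma 6.

*The geometry.* Take a hub as origin. The directions to its 2k neighbours are noticeably far apart, since these neighbours are discs of noticeable radius touching its own. Choose a unit vector ω such that:

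- at most k/16 of the directions are within 2θ of ±ω, and we call these *bad*;
- |⟨ω, u − v⟩| is noticeable for any two of the directions u, v.

A random ω has both properties with constant probability, by Markov's inequality and a union bound. We find one by searching a fine grid. Call a value bad for this unit if it selects a bad direction. At most k²/16 values are bad.

Replace the hub by two polygons scaled by η′, one at 0 and one at ηω. Build them by Lemma 7 for ω and −ω respectively, using the directions from each location to all the good neighbours. We choose η, then η′, then the rounding precision, each noticeable but negligible compared with all earlier margins.

By Lemma 6, an optimal tour visits the two polygons in one stretch, between the neighbours selected by Ax. Suppose their directions u, v are good. Up to a common constant and negligible errors, a stretch which passes once between the polygons costs η(1 − ⟨ω,u⟩) or η(1 − ⟨ω,v⟩). Passing twice costs 2η or η(2 − ⟨ω,u⟩ − ⟨ω,v⟩). Two further passes add 2η. So the tour passes exactly once, in a uniquely determined order.

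To first order in η′, the remaining cost is the sum of the two costs in Lemma 7. Hence the *middle edge* between the polygons is the same in every optimal tour. We can compute this edge for each good value. Each of its ends lies on two sides, so an edge is the middle edge for at most four values.

*The parameters.* Each unit has at most Ck cities, for a constant C. Let k be the least power of two with k ≥ 256Cm/n, and put g = ⌊n/(2Ck)⌋. For small enough c we have g ≥ 1, gk² ≥ 64m and g/2 ≥ cn²/m.

Take n to be a large enough polynomial in |φ| that the rest of the construction has at most n/2 cities. To have exactly n, fix the polygon sizes in advance, using extra pairs of sides. Then subdivide an edge between consecutive blocks before applying Lemma 6.

*Decoding.* Run the procedure. Say that a unit *accepts* a value if the value is bad for it, or the corresponding middle edge was returned. There are at most gk²/16 + 4m ≤ gk²/8 acceptances. So at most k²/4 values are accepted by at least half the units. With probability at least 2/3 they include Ax. A random such value z (arbitrary if there is none) thus equals Ax with probability at least 2/k².

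For a uniform non-zero binary vector w, it follows that w·z = w·Ax with probability at least ½ + 1/(2k²). The vector r = wA is uniform, and given r we can sample w and A. We can therefore predict r·x with advantage 1/(2k²). By [Goldreich and Levin, 1989], a predictor for r·x with inverse polynomial advantage yields, in randomised polynomial time, a list containing x. We test each member against φ.

For planar networks, draw every segment between cities, make the crossings vertices, and round the link lengths finely. All our margins are noticeable, so the middle edges stay in the backbone. ∎

In particular, unless NP = RP, a polynomial procedure guaranteed to list the whole backbone of a plane instance needs Ω(n²) edges for infinitely many n. Allowing it to miss εn backbone edges brings this down to O(n/ε).

### 5.3 Sound approximation

False edges cannot be avoided in the plane either.

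**Theorem 5** *Let α > 0. Unless NP = RP, no deterministic polynomial time procedure, on every plane Euclidean instance with a non-empty backbone, returns at least a fraction α of the backbone with at least a fraction 2/3 + α of its edges correct.*

**Proof:** Take a triangle xyz with a centre o adjacent to its three corners. Add a terminal s adjacent to x and y, and a terminal t adjacent to y and z. Expose sx, xz and zt. The omitted sets {sx,xz}, {sx} and {zt} force the traversals s y x o z t, s y o x z t and s x z o y t. These three states each omit a different edge at o.

Replace o by a triangle of degree three vertices, and repeatedly do the same to its descendants. Each state extends uniquely, and each edge between descendants is used in exactly two states.

To solve a uniquely satisfiable φ, keep two disjoint intervals of assignments, one of which holds the solution. Halve the larger. Use Lemmas 5 and 6 with a circuit which checks φ and selects a state according to the interval holding the solution. Let all but α²n/4 cities be descendants of o, with n large.

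The path through the descendants is in the backbone, so the procedure returns a set M with |M| ≥ αn/2. Some state uses at most 2|M|/3 returned edges between descendants. Were it the true state, at most 2|M|/3 + α²n/4 + 1 < (2/3 + α)|M| returned edges would be correct. So we can discard its interval. The number of remaining assignments falls by a constant factor every two rounds, until we can test them all. ∎

## 6 Pathological Example

The usual k nearest neighbour lists have no guarantee like ours. Put city j at distance R^j from the origin and at angle 130j degrees, where R is a large constant. For i < j, the distance is R^i + R^j − g_ij, where

g_ij = R^i(1 + cos(130(j − i)°) + O(1/R)).

An optimal tour maximises the sum of the gains g_ij. We claim that its edges are (n−1,n), (1,2), and (i,i+2) for all i.

Work inwards. Omitting (n−1,n) loses Ω(R^(n−1)), and the inner cities can recover only O(R^(n−2)). Now suppose the claim holds among the cities beyond i, where 2 ≤ i ≤ n − 2. These form a path with ends i+1 and i+2, and city i can be joined to at most one end. Since cos 260° > cos 130° > −1, any choice but i+2 loses Ω(R^i). The inner cities can recover only O(R^(i−1)). So the optimal tour is unique, and it stays so under fine rounding.

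City j−2 is further than R^j from city j. Every earlier city congruent to j modulo 36 is closer than R^j. Also, city j−2 is closer to all earlier cities than to j. The edge (j−2,j) therefore appears in a k nearest neighbour list only if j = O(k). These lists contain only O(k) of the n backbone edges.

## 7 Related Work

Candidate lists are standard in TSP heuristics [Helsgaun, 2000], and their coverage is usually assessed by experiment [Lin et al., 2026]. Dillencourt [1987] showed that an optimal tour need not lie in the Delaunay triangulation. Hougardy and Schroeder [2014] eliminate edges soundly, and Zhong [2018] showed that their test leaves linearly many on uniformly random points. We know of no earlier worst case trade-off between list size and missed backbone edges in these settings.

The packing bound in Theorem 2 is of the kind used by Chandra, Karloff and Tovey [1999] and de Berg et al. [2018]. Shifted grids are standard [Chan, 1998]. Lemma 4 takes the place of this bound in networks. Its closest relative is the analysis of crossings between locally optimal planar tours by Klein and Marx [2014]. Its sampling step is that of the crossing lemma, which Biswal, Lee and Rao [2010] carried to excluded minors. The double subdivision argument appears in [Korhonen and Lokshtanov, 2024].

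Lemma 2 adapts the stable lotteries and quantile argument of committee selection [Cheng et al., 2020; Jiang et al., 2020]. Lemma 3 combines the sampling method of Clarkson and Shor [1989] with Voronoi minors. Related bounds on balls appear in [Bousquet et al., 2021].

Lemma 5 uses the exclusive-or line of Garey, Johnson and Tarjan [1976], and planar exactly-one constraints as in [Dyer and Frieze, 1986]. The length bound in Lemma 6 is the control zone bound of Jünger and Pulleyblank [1993]. Recovering a witness from partial information by decoding follows Kumar and Sivakumar [1999].

## 8 Conclusion

In fixed dimension and in networks excluding a fixed minor, a list of m ≥ n edges can capture all but O(n²/m) of the backbone. In the plane, nothing better is possible for n ≤ m ≤ cn² unless NP = RP. Two questions remain. First, our constants are large, and we have not tested whether the lists are competitive in practice. Second, Theorem 5 leaves open whether plane instances admit a majority-approximation in the sense of Kilby, Slaney and Walsh.
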